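# The Asymptotic Competitive Ratio of Randomized Sensor-Based Navigation in $n$-Dimensional Sphere Worlds Is $1+(0.3465\ldots+o(1))/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how nearly a robot with a finite-range sensor can match the shortest path to a distant target in $\mathbb R^n$. The obstacles are unknown, static, pairwise disjoint balls with a known upper bound on their radii. The controller may randomize, and the obstacles are fixed before its random draws. Let $\rho_n$ be the best guaranteed ratio of expected path length to shortest path length as the distance to the target tends to infinity, in the worst case over the radius bound and the sensing range. We prove that $\rho_n=1+c_*/n+O(n^{-3/2})$, where $c_*=0.3465\ldots$ solves $2c+8c^{3/2}/(3\sqrt\pi)=1$. The upper bound comes from a hybrid controller that is safe and reaches the target from every initial position, for every outcome of its draws. The lower bound holds for all controllers and is explicit in every dimension $n\ge2$. The corresponding ratio for deterministic controllers exceeds $1.285$ in every dimension. For fixed $n$ we obtain an interval containing $\rho_n$, not its exact value.

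## I. Introduction

### A. Motivation

A navigation law for an unknown environment should avoid collisions, reach the target from everywhere, and produce short paths. Cheniouni, Berkane and Tayebi [1] address the first two requirements in $n$-dimensional sphere worlds with a sensor-based hybrid controller whose individual avoidance maneuvers are optimal. They identify the combination of global convergence and path-length optimality, among arbitrarily many obstacles in arbitrary dimension, as an open challenge.

A robot without a map cannot always follow a shortest path. The sensor-based form of this challenge therefore asks how much extra length is unavoidable and which controller attains that amount. We answer both questions, to first order in $1/n$, for distant targets.

### B. Related Work

Navigation functions [2] give almost global convergence in known sphere worlds, and the reactive law of [3] does so in unknown ones. Hybrid feedback removes the exceptional initial conditions [4]. Path length enters the design in [5] and [1], where the robot moves along cones tangent to the obstacles. Their optimality statements concern a single obstacle or a single maneuver.

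The comparison of an online path with a shortest path goes back to Papadimitriou and Yannakakis [6] and Blum, Raghavan and Schieber [7]. Berman et al. [8] showed that randomization helps among rectangles in the plane. For unrestricted obstacles in dimension at least three, no bounded ratio is possible [9].

For a known packing of balls with bounded radii, G. Fejes Tóth [10] showed that the relative detour between distant points becomes small in high dimension. Our simpler controller combines the classical device of averaging over parallel lines with the Bug2 rule of Lumelsky and Stepanov [11]. We regard it as a baseline. Our proofs also use Blichfeldt's packing inequality [12] and Yao's principle [13]. We know of no earlier sharp result for randomized navigation among balls.

### C. Contributions and Organization of the Paper

The following results concern static disjoint balls of bounded radii and a target whose distance tends to infinity.

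- **A limit on all controllers.** For every $n\ge2$ we prove $\rho_n\ge\lambda_n$, where $\lambda_n=1+c_*/n+O(n^{-2})$ is explicit. The hard worlds contain obstacles of many sizes, all much larger than the sensing range.
- **A matching controller in high dimension.** For large $n$, a safe and globally convergent hybrid controller has ratio at most $\lambda_n+O(n^{-3/2})$. Its bound does not depend on the number of obstacles, their separation, or their smallest radius.
- **Randomization is necessary.** When the radii may be large relative to the sensing range, the baseline has a smaller worst-case ratio than every deterministic controller, in every dimension.

Sections II and III fix the notation and the problem. Section IV presents the controllers and the results, Section V discusses sensing, and Section VI concludes. The proofs are in the Appendix.

## II. Notations and Preliminaries

The closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$. The volume of the unit ball of $\mathbb R^{n-1}$ is $\omega$.

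Given a unit vector $u$, the *height* of $x$ is $u^\top x$. Its *latitude* seen from $c$ is $\arcsin\big(u^\top(x-c)/\|x-c\|\big)$. By radial projection, a path that avoids the interior of $\mathcal B(c,r)$ has length at least $r$ times the difference of the latitudes of its endpoints.

A line with direction $u$ *hits* a ball if it meets its interior. If it passes at distance $r\cos\varphi$ from the center, we call $\varphi\in(0,\pi/2]$ the *depth* of the hit. The line enters at latitude $-\varphi$ and leaves at latitude $\varphi$.

Put $W_k=\int_0^{\pi/2}\cos^kt\,dt$. For a line chosen uniformly among those with direction $u$ that hit the ball,
$$\Pr(\varphi>t)=\cos^{n-1}t,\qquad \mathbb E\varphi=W_{n-1},\qquad \mathbb E\sin\varphi=W_n. \tag{1}$$
In particular, the ball has volume $2W_n\omega r^n$. Since $\cos t\le e^{-t^2/2}$, we also have $\mathbb E\varphi^4=O(n^{-2})$. Define
$$\beta_n=\frac{W_{n-1}}{W_n},\qquad \lambda_n=\min_{0\le\psi\le\pi/2}\frac{W_{n-1}+\psi}{W_n+\sin\psi},\qquad \psi_n=\arccos\frac1{\lambda_n}.$$
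For $1\le\mu\le3/2$ and $|\varphi|\le\pi/2$, define
$$g_\mu(\varphi)=\min_{0\le\psi\le\pi/2}\big[\varphi+\psi-\mu(\sin\varphi+\sin\psi)\big].$$
These functions are uniformly bounded and uniformly Lipschitz, and $g_\mu\le1$.

**Lemma 1.** *Let $n\ge2$ and let $\varphi$ have the law (1).*

*i) We have $1<\lambda_n\le\beta_n\le4/\pi$, and $\mathbb Eg_\mu(\varphi)\ge(\lambda_n-\mu)W_n$ for $1\le\mu\le\lambda_n$. The minimum defining $g_{\lambda_n}$ is attained at $\psi_n$, and $\mathbb Eg_{\lambda_n}(\varphi)=0$.*

*ii) As $n\to\infty$, we have $W_n\sim\sqrt{\pi/(2n)}$, $\psi_n\sim\sqrt{2c_*/n}$, and*
$$\beta_n=1+\frac1{2n}+O(n^{-2}),\qquad \lambda_n=1+\frac{c_*}{n}+O(n^{-2}),$$
*where $c_*$ is the positive root of $2c+8c^{3/2}/(3\sqrt\pi)=1$.*

*Proof.* See Appendix A.

We will also use the Mecke formula [14, Thm. 4.1]. If $\Pi$ is a Poisson process of intensity $\iota$ on a region $U$, and $F$ is nonnegative or integrable, then
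$$\mathbb E\sum_{c\in\Pi}F(c,\Pi)=\iota\int_U\mathbb EF(c,\Pi\cup\{c\})\,dc. \tag{2}$$

## III. Problem Formulation

A velocity-controlled point robot moves in $\mathbb R^n$, $n\ge2$.

**Assumption 1.** The world is a finite family of static, pairwise disjoint closed balls with radii at most $\bar r$.

A point is *free* if it lies in the interior of no obstacle. The robot starts at a free point $x_0$ and must reach a point $x_d$ outside all obstacles. It knows $x_0$, $x_d$, $\bar r$ and its own position. It observes every obstacle within distance $R>0$. Put $D=\|x_d-x_0\|$.

We parametrize paths by arc length, keep them constant after they end, and call the parameter time. A *deterministic controller* assigns to each world a collision-free path $y$ from $x_0$, subject to the following condition.

> **Causality.** If two worlds have the same obstacles within distance $R$ of $y([0,t])$, where $y$ is the path in the first world, then the two paths agree on $[0,t]$.

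Memory and computation are unrestricted. A *randomized controller* is a jointly measurable random choice of a deterministic one, made independently of the world.

Let $\mathrm{len}$ be the length traveled to the target, or $\infty$ if the target is not reached. Let $\mathrm{len}^*\ge D$ be the length of a shortest collision-free path. The *asymptotic ratio* of a controller is
$$\limsup_{D\to\infty}\ \sup\ \frac{\mathbb E\,\mathrm{len}}{\mathrm{len}^*},$$
where the supremum is over worlds satisfying Assumption 1 and endpoints at distance $D$. Let $\rho_n(\bar r,R)$ be its infimum over randomized controllers. Our goal is to determine
$$\rho_n=\sup_{\bar r,R>0}\rho_n(\bar r,R).$$

## IV. Main Results

### A. Control design

*1) Bypass mode.* The robot follows a given polygonal guide from a free point. When the guide enters an obstacle, the robot takes a shortest great-circle arc to the point where the guide next leaves that obstacle. These arcs are free because the obstacles are disjoint. The length traveled is at most $\pi/2$ times the length of the guide covered.

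If $D\le\bar r$, both controllers below follow $[x_0,x_d]$ in bypass mode. Otherwise they use the direction $u=(x_d-x_0)/D$.

*2) The baseline controller.* Draw $\xi$ uniformly from the ball of radius $\sqrt{\bar rD}$ in $u^\perp$. Follow $x_0\to x_0+\xi\to x_d+\xi\to x_d$ in bypass mode.

*3) Line tracking with shortcuts.* Let $n$ be large and put $Q=n^4$. The procedure $\mathrm{Track}(L,\ell,s)$ takes a line $L$ with an origin and a direction $u$, a length $\ell$, and a size limit $s$. Starting at a free point of $L$, the robot advances until it stands on $L$, between maneuvers, at a coordinate of at least $\ell$.

When it is about to enter an obstacle $B=\mathcal B(c,r)$ at depth $\varphi$, it acts as follows.

- If $r>s$, the procedure *aborts*.
- If $r\le s$ and $\varphi>n^{-1/3}$, the robot bypasses $B$.
- Otherwise it attempts a shortcut.

To define the shortcut, let $w$ be the unit vector from $c$ toward the nearest point of $L$. The departure point $q$ and the virtual destination $z_B\in L$ are
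$$q=c+r(\cos\psi_n\,w+\sin\psi_n\,u),\qquad z_B=c+r\big(\cos\varphi\,w+\tfrac12u\big).$$
Put $\ell'=\|z_B-q\|$, $v=(z_B-q)/\ell'$ and $s'=r/Q^2$. Draw a fresh $\xi_B$ uniformly from the ball of radius $Qs'$ in $v^\perp$. Let $L'$ be the line with direction $v$ and origin
$$a=q+\tfrac2Q(q-c)+\xi_B .$$
The guide of the shortcut is
$$\Gamma_B:\quad q\ \to\ a\ \to\ a+(\ell'+2s')v\ \to\ z_B\ \to\ z_B+2s'u .$$
The robot performs four steps.

1. It follows the great circle to $q$, a distance $r(\varphi+\psi_n)$.
2. It follows $\Gamma_B$ in bypass mode to the first free point at or after $a$.
3. It runs $\mathrm{Track}(L',\ell',s')$.
4. It follows $\Gamma_B$ in bypass mode to the first free point at or after $z_B$.

The attempt *fails* if step 3 aborts, or if the robot is about to enter an obstacle of radius greater than $s'$ in step 2 or 4. It then returns along $\Gamma_B$ to $q$ in bypass mode, and follows $\partial B$ to the point where $L$ leaves $B$.

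Each maneuver advances the robot along $L$ by at most $2r$. Hence step 3 overshoots $\ell'$ by at most $2s'$, and step 4 is well defined.

For large $n$, the guide $\Gamma_B$ avoids the interior of $B$. Indeed, the normal $\nu=(q-c)/r$ satisfies $\nu^\top(a-q)>0$, $\nu^\top u>0$ and
$$\nu^\top(z_B-q)\ge \tfrac r2(\sin\psi_n-\psi_n^2-n^{-2/3})>0.$$

*4) The shortcut controller.* Draw $\xi$ uniformly from the ball of radius $Q\bar r$ in $u^\perp$. Let $L$ have origin $x_0+\xi$ and direction $u$. In bypass mode, follow $[x_0,x_0+\xi]$ and then $L$, up to the first free point of $L$ with nonnegative coordinate. Run $\mathrm{Track}(L,D,\bar r)$. Finally, follow the segment to $x_d$ in bypass mode.

**Remark 1.** For a distant target, the locally optimal maneuver of [1] leaves a sphere at latitude $0$. Taking $\psi=0$ in the quotient defining $\lambda_n$ gives $\beta_n$. The shortcut stays on the sphere for a further angle $\psi_n$, because the sphere is certain to be free while the space beyond it may be cluttered. This lowers the coefficient of $1/n$ from $1/2$ to $c_*$.

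### B. Safety and path-length analysis

Call a hit with $\varphi\le n^{-1/3}$ *crowded* if another obstacle of radius greater than $r/Q^2$ meets $\Gamma_B$, or meets the part of $L$ between its exit from $B$ and $z_B$. Only crowded hits can lead to failed attempts.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property for all large $n$. Fix a world, an obstacle $B$, a direction $u$ and a depth $\varphi\le n^{-1/3}$. If $w$ is uniform on the unit sphere of $u^\perp$, the hit is crowded with probability at most $e^{-c_0n}$.*

*Proof.* See Appendix B.

**Lemma 3.** *There are absolute constants $K$ and $n_0$ with the following property for $n\ge n_0$. Fix a world, a point $o$, a direction $u$ and $\ell,s>0$. Let $L$ have origin $o+\xi$, with $\xi$ uniform in the ball of radius $Qs$ in $u^\perp$. Start $\mathrm{Track}(L,\ell,s)$ at the first free point with nonnegative coordinate, counting its length as zero if the origin is inside an obstacle of radius greater than $s$. Then its expected length is at most*
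$$(\lambda_n+Kn^{-3/2})\,\ell+Qs .$$

*Proof.* See Appendix C.

**Theorem 1.** *Under Assumption 1, consider the baseline controller for $n\ge2$ and the shortcut controller for $n\ge n_0$, with any $R>0$.*

*i) For every free initial position and every outcome of the draws, the path is collision-free and reaches $x_d$ with finite length. If $D\le\bar r$, its length is at most $\pi D/2$.*

*ii) The baseline controller satisfies $\mathbb E\,\mathrm{len}\le\beta_nD+C_n\sqrt{\bar rD}$, where $C_n$ depends only on $n$.*

*iii) The shortcut controller satisfies $\mathbb E\,\mathrm{len}\le(\lambda_n+Kn^{-3/2})D+Cn^4\bar r$, where $K$ and $C$ are absolute.*

*Proof.* See Appendix D.

### C. Optimality

The hard worlds are built one scale at a time. A *cascade* consists of independent homogeneous Poisson processes $\Pi_1,\dots,\Pi_k$ in $\mathbb R^n$ and radii $r_1<\dots<r_k$. Each point of $\Pi_j$ is the center of a ball of radius $r_j$. A ball is *retained* if it meets no other ball, retained or not, of the same or a higher level.

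The retained balls are disjoint. Those within distance $R$ of a point $x$ are determined by the Poisson points within distance $b=R+3r_k$ of $x$. For the empty cascade, put $r_0=0$.

A *trial* in direction $u$ is the following experiment. The points of height at most $b$ are frozen in an arbitrary locally finite configuration, and the points above that height remain Poisson. A $1$-Lipschitz path $y$ starts at the origin, depends measurably on the points, and is causal with respect to the retained balls. It is allowed to collide with them. Let $\sigma(z)$ be its first time at height $z$.

Trials can be *restarted*. Conditionally on the points of height at most $z+b$, the path up to $\sigma(z)$ is determined, and its continuation is a translated trial.

We measure a cascade in two ways.

- It is **$\mu$-slow** if, as $h\to\infty$, uniformly over trials,
$$\Pr\big(\sigma(h)<\mu h\text{ and }y\text{ is collision-free on }[0,\sigma(h)]\big)\to0 .$$
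- It is **$\alpha$-open** if $\limsup_{\|x\|\to\infty}\mathbb E\,d(0,x)/\|x\|\le\alpha$. Here no points are frozen, and $d$ is the infimum of the lengths of polygonal paths, with length inside the union of all the balls counted twice.

The empty cascade is $1$-slow and $1$-open. We first show that a path which nearly attains the slowness bound is nearly straight.

**Lemma 4.** *For every $\varepsilon>0$ there is $\kappa=\kappa(n,\varepsilon)\in(0,1/2]$ with the following property. Consider a $\mu$-slow cascade with $1\le\mu\le3/2$. With probability tending to $1$ as $h\to\infty$, uniformly over trials, if $\sigma(h)\le(\mu+\kappa)h$ and $y$ is collision-free until $\sigma(h)$, then*
$$\|y(t)-tu/\mu\|\le\varepsilon h\qquad\text{for }0\le t\le\sigma(h).$$

*Proof.* See Appendix E.

To *add an $(f,r)$-level* means to add a new top level with radius $r$ and intensity $fr^{-n}$. The next two lemmas show that this costs the robot an amount of order $f$, and costs the shortest path much less.

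**Lemma 5.** *Fix $1<\lambda<\lambda_n$. There are $a_0,f_0>0$, depending only on $n$ and $\lambda$, such that the following holds for $0<f\le f_0$ and $1\le\mu\le\lambda$. Adding an $(f,r)$-level to a $\mu$-slow cascade gives a $(\mu+a_0f)$-slow cascade for all sufficiently large $r$.*

*Proof.* See Appendix F.

**Lemma 6.** *Let $0<f\le10^{-4}$ and $\alpha\le2$. Adding an $(f,r)$-level to an $\alpha$-open cascade gives an $\big(\alpha+C_nf^{3/2}\log(1/f)\big)$-open cascade for all sufficiently large $r$.*

*Proof.* See Appendix G.

**Theorem 2.** *For all $n\ge2$, $R>0$ and $\varepsilon>0$, there is $\bar r$ such that $\rho_n(\bar r,R)\ge\lambda_n-\varepsilon$. Consequently, $\lambda_n\le\rho_n\le\beta_n$ for every $n\ge2$, and*
$$\rho_n=1+\frac{c_*}{n}+O(n^{-3/2}),\qquad c_*=0.3465\ldots$$

*Proof.* See Appendix H.

The table gives the bounds, rounded outward.

| $n$ | 2 | 3 | 4 | 10 |
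|---|---|---|---|---|
| $\lambda_n$ | 1.184 | 1.121 | 1.090 | 1.035 |
| $\beta_n$ | 1.274 | 1.179 | 1.132 | 1.052 |

A simple adversary in the style of [6] shows that randomization is needed, because $(\pi+2)/4>1.285>4/\pi$.

**Proposition 1.** *In every dimension $n\ge2$, every deterministic controller has asymptotic ratio at least $\frac{\pi+2}{4}\cdot\frac{\bar r}{\bar r+R}$.*

*Proof.* See Appendix I.

## V. Sensor-Based Implementation

Both controllers use only the center and radius of the obstacle that the robot is about to enter. Any exactly measured spherical cap determines these, as in the reconstruction of [1], so an arbitrarily short sensing range suffices. Theorem 2 allows a stronger sensor, which reports every obstacle in range even when it is occluded.

The baseline stores one random vector and the current arc. The shortcut controller stores a stack of lines whose size limits decrease by a factor of at least $n^8$ at each level. We have not estimated $n_0$, and the baseline is the controller intended for low dimensions. The paths have finitely many corners, and we make no claim about continuity of the velocity.

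## VI. Conclusion

For distant targets among disjoint balls of bounded radii, the least worst-case relative excess length of randomized sensor-based navigation is $(c_*+o(1))/n$. It is attained by a controller whose safety and convergence hold for every outcome. Deterministic controllers have an excess bounded away from zero in all dimensions. The exact value of $\rho_n$ for fixed $n$ remains open.

## Appendix

### A. Proof of Lemma 1

By Cauchy–Schwarz, $\beta_n$ is nonincreasing, and $\beta_2=4/\pi$. Wallis' recursion gives $\beta_n\beta_{n+1}=1+1/n$ and $nW_nW_{n-1}=\pi/2$. Hence $1+1/n\le\beta_n^2\le1+1/(n-1)$ and $W_n^2=\pi/(2n\beta_n)$.

We have $\lambda_n>1$ because $W_{n-1}>W_n$, and $\lambda_n\le\beta_n$ by taking $\psi=0$. The rest of i) follows from
$$\mathbb Eg_\mu(\varphi)=\min_\psi\big[W_{n-1}+\psi-\mu(W_n+\sin\psi)\big].$$
At $\mu=\lambda_n$ this reads $(\beta_n-\lambda_n)W_n=\tan\psi_n-\psi_n$.

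The number $c=n(\lambda_n-1)$ is bounded, and $\psi_n^2=(2c/n)(1+O(1/n))$. Substitution gives $1-2c=8c^{3/2}/(3\sqrt\pi)+O(1/n)$. Therefore $c=c_*+O(1/n)$. ∎

### B. Proof of Lemma 2

Scale so that $B=\mathcal B(0,1)$ and $s'=Q^{-2}$. Let $\Gamma$ be the union of $\Gamma_B$ and the part of $L$ in the definition of crowding. It is connected, with length at most $2$ and diameter at least $1/4$. Its points have height in $[-0.6,0.6]$ and distance in $(0,1.1]$ from the axis $\mathbb Ru$.

The law of $\Gamma$ is invariant under rotations about this axis. We may therefore fix $\Gamma$ and apply a uniform rotation. Each of its points then becomes uniform on an $(n-2)$-sphere $S$.

Enlarge by $s'/20$ the radius of every obstacle other than $B$ whose radius exceeds $s'$. We bound the fraction of $S$ covered by these enlarged balls.

An enlarged ball $\mathcal B(c',t)$ that meets $S$ does so in a cap of some angular radius $\theta$. We have $\theta\le\pi/3$. Otherwise it would contain two points of $S$ at angle $2\pi/3$, and hence their midpoint. That midpoint has norm at most $(0.55^2+0.6^2)^{1/2}<0.82$, which contradicts disjointness from $B$.

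At angle $\vartheta$ from the center of the cap, the squared distance to $c'$ has the form $A_1+A_2\sin^2(\vartheta/2)$ with $A_1,A_2\ge0$. With $k=13/11$, the concentric cap of radius $k\theta$ therefore lies in $\mathcal B(c',kt)$. The ratio of the measures of the two caps is at most
$$\delta_n:=\sup_{0<\vartheta\le\pi/3}\left(\frac{\sin\vartheta}{\sin k\vartheta}\right)^{n-3}.$$
This is exponentially small because $k\pi/3<\pi/2$.

Consider the obstacles with radii in $[\tau,1.05\tau)$, where $\tau\ge s'$. For these, $kt\le1.3\tau$. If $N$ of their centers lie within $1.3\tau$ of a point $x$, Blichfeldt's inequality gives
$$2N(N-1)\tau^2\le\sum_{i<j}\|c_i-c_j\|^2\le N\sum_i\|c_i-x\|^2\le1.69N^2\tau^2,$$
so $N\le6$. The larger caps thus overlap at most six times, and this class covers a fraction at most $6\delta_n$ of $S$. The radii between $s'$ and $10$ fall into $O(\log Q)$ classes.

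An obstacle of radius at least $10$ whose enlargement meets $S$ contains a ball of radius $10$ centered within distance $13$ of the origin. By the same inequality there are at most six such obstacles. Each covers a fraction at most $\delta_n$.

The expected length of $\Gamma$ inside enlarged balls is therefore $O(\delta_n\log Q)$. If the hit is crowded, this length is at least $s'/20$. Markov's inequality bounds the probability by $O(\delta_nQ^2\log Q)$, which is exponentially small. ∎

### C. Proof of Lemma 3

Put $\lambda=\lambda_n+Kn^{-3/2}$. We choose $K$ first and then $n_0$, so we may assume $\lambda\le2$. Constants denoted by $C$ are absolute and independent of $K$.

Call an obstacle *small* if its radius is at most $s$. We use induction on the number of small obstacles. If there are none, the length is at most $\ell$. Every recursive call has fewer small obstacles than its caller.

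For the analysis, let the outermost call pass straight through larger obstacles on $L$ instead of aborting. This can only increase its length. Draw $\xi_B$ in advance for every hit of depth at most $n^{-1/3}$, so that crowding is defined whether or not a shortcut is attempted. For every hit, $z_B$ denotes the point of $L$ at height $r_B/2$ above the center of $B$.

**Step 1: volume bounds.** We consider only the small obstacles that meet the cylinder
$$\{o+x+tu:\ x\perp u,\ \|x\|\le Qs,\ 0\le t\le\ell\}.$$
Such an obstacle is *inner* if it is contained in the part of the cylinder with $t\ge2s$, and *marginal* otherwise.

Give $B$ the weight $m_B=r_B\,(r_B/(Qs))^{n-1}$. This is at least $r_B\Pr(L\text{ hits }B)$, and it equals $\operatorname{vol}(B)/(2W_n\omega(Qs)^{n-1})$. Disjointness gives
$$\sum_Bm_B\le C\sqrt n\,(\ell+s),\qquad \sum_{B\text{ marginal}}m_B\le C\sqrt n\,(n\ell/Q+s). \tag{3}$$

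Call a hit *irregular* if it is crowded, or $\varphi>n^{-1/3}$, or $\varphi<3/Q$. By (1) and Lemma 2,
$$r_B\Pr(B\text{ is hit irregularly})\le CnQ^{-2}m_B,\qquad r_B\Pr(B\text{ is hit and crowded})\le e^{-c_0n}m_B. \tag{4}$$

**Step 2: one maneuver.** Say that $B$ is *handled* if the outermost call bypasses it or attempts a shortcut at it. Let $\mathrm{len}_B$ be the length of this maneuver, and let $p_B\le2r$ be its advance along $L$, where $r=r_B$.

For a shortcut, steps 2 and 4 cost at most $Cr/Q$. By induction, step 3 costs at most $\lambda\ell'+r/Q$ in expectation, and
$$\ell'\le r\big(\tfrac12-\sin\psi_n+C(\varphi^4+\psi_n^4)\big).$$
A successful attempt has $p_B\ge r(\sin\varphi+1/2)$. A failure adds at most $Cr$ to the length and reduces this advance by at most $Cr$.

Let $\chi_B$ indicate an irregular hit. Conditionally on $L$ and on the earlier maneuvers, the expectation of $\mathrm{len}_B-\lambda p_B$ is at most
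$$r\big[g_{\lambda_n}(\varphi)+C_0\varphi^4+Cn^{-2}-Kn^{-3/2}\sin\psi_n\big]+Cr\,\mathbb E[\chi_B\mid L],$$
where $C_0$ is absolute. This bound also holds for a bypass, since then $\chi_B=1$.

Define
$$X_B=r\big[g_{\lambda_n}(\varphi)+C_0(\varphi^4-\mathbb E\varphi^4)\big],$$
where $\mathbb E\varphi^4$ refers to the law (1). Since $\sin\psi_n\ge\frac12n^{-1/2}$ for large $n$, a sufficiently large absolute $K$ makes the bound at most
$$X_B-2rn^{-2}+Cr\,\mathbb E[\chi_B\mid L].$$

Motion along $L$ costs $1\le\lambda-n^{-2}$ per unit of advance, and the total advance is at most $\ell+2s$. Summing, and using (3) and (4), we obtain
$$\mathbb E\,\mathrm{len}\le(\lambda-n^{-2})(\ell+2s)+\mathbb E\sum_{B\text{ handled}}X_B+Cn^{3/2}Q^{-2}(\ell+s). \tag{5}$$

**Step 3: which obstacles are handled.** For an inner obstacle, $X_B$ has mean zero given that $B$ is hit. We must control the bias caused by summing only over handled obstacles.

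The *wake* of $B=\mathcal B(c,r)$ is $\{c+x+tu:\ x\perp u,\ \|x\|<r,\ 0\le t\le r/2\}$. An inner obstacle is *hidden* if it lies in the wake of a small obstacle, and *exposed* otherwise. This classification is not random.

Let $\mathcal N\subset L$ be the union of the following intervals centered at the points $z_B$:

- half-length $2r_B/Q^2$, for every hit;
- half-length $r_B$, for every irregular hit;
- half-length $Qr_B$, for every crowded hit.

By (3) and (4), its length satisfies $\mathbb E|\mathcal N|\le Cn^{3/2}Q^{-2}(\ell+s)$.

*Claim. If an inner obstacle $B'$ is hit and its chord on $L$ is not contained in $\mathcal N$, then $B'$ is handled if and only if it is exposed.*

A small obstacle entered by $L$ at a coordinate in $[0,\ell)$ is either handled or *jumped* by a successful shortcut at some obstacle $A$. In the second case its chord begins between the exit from $A$ and $z_A$, and ends at most $2r_A/Q^2$ beyond $z_A$.

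Suppose first that $B'$ is exposed and is jumped by $A$. If the hit of $A$ is irregular, the chord of $B'$ lies in $\mathcal N$. Otherwise $B'$ has diameter at most $2r_A/Q^2$. Since $\varphi_A\ge3/Q$, its chord is farther than this from the side and the base of the wake of $A$. As $B'$ is exposed, it must cross the top of that wake. Its chord is then within $2r_A/Q^2$ of $z_A$, and again lies in $\mathcal N$.

Suppose next that $B'$ is handled and lies in the wake of $B$. Then $L$ enters $B$ at a coordinate in $[0,\ell)$, and the chord of $B'$ lies between the exit from $B$ and $z_B$. If the hit of $B$ is irregular, that chord lies in $\mathcal N$.

Otherwise $B$ was not handled, because its shortcut would have succeeded and jumped $B'$. So $B$ was jumped by some $A$. Since $B'$ was handled, $z_A$ lies between the entries of $B$ and $B'$. The chord of $B'$ is therefore within $2r_B$ of $z_A$. There are two cases.

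- If $r_B\le r_A/Q^2$, this chord lies in $\mathcal N$.
- If $r_B>r_A/Q^2$, the hit of $A$ is crowded. The chord of $B$ has length at least $2r_B/Q$ and at most $r_A$. Hence $2r_B\le Qr_A$, and the chord of $B'$ again lies in $\mathcal N$.

This proves the claim.

**Step 4: conclusion.** We have $|X_B|\le Cr_B$. For a regular hit, $r_B$ is at most $Q$ times the chord length. Since the chords are disjoint, the claim gives
$$\sum_{\text{handled}}X_B\le\sum_{\text{exposed, hit}}X_B+C\sum_{\text{marginal, hit}}r_B+C\sum_{\text{irregular}}r_B+CQ|\mathcal N| .$$
The first sum on the right has mean zero. The other terms have total mean at most $Cn^{3/2}\ell/Q+C\sqrt n\,s$. With $Q=n^4$, inequality (5) becomes
$$\mathbb E\,\mathrm{len}\le(\lambda-n^{-2}+Cn^{-5/2})\ell+C\sqrt n\,s\le\lambda\ell+Qs$$
for large $n$. ∎

### D. Proof of Theorem 1

**Item i).** The robot moves only along free segments and obstacle boundaries. Each call of $\mathrm{Track}$ handles each obstacle at most once. The recursion depth is finite because the radii handled in nested calls strictly decrease. The outermost call cannot abort, by Assumption 1. The bound for $D\le\bar r$ is that of bypass mode.

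**Item ii).** Let $D>\bar r$ and $S=\sqrt{\bar rD}$. The two short segments and the obstacles containing the corners contribute $O(S)$. Each complete chord on the middle segment adds $2r(\varphi-\sin\varphi)\ge0$.

By (1), the expected addition from an obstacle $B$ is at most $(\beta_n-1)\operatorname{vol}(B)/(\omega S^{n-1})$. By disjointness, these additions sum to at most
$$(\beta_n-1)(1+2\bar r/S)^{n-1}(D+4\bar r).$$
This is at most $(\beta_n-1)D+C_nS$.

**Item iii).** Apply Lemma 3 with $\ell=D$ and $s=\bar r$. The initial and final connections cost $O(Q\bar r)$. ∎

### E. Proof of Lemma 4

Take a small $\theta>0$ and put $\kappa=\theta^2$. Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $u^\perp$, and consider the tilted directions $u'=\cos\theta\,u\pm\sin\theta\,e_i$.

Only points within $2h+b$ of the origin affect the path up to time $2h$. For large $h$, the frozen ones among them have $u'$-height at most $3\theta h$. We may therefore restart in direction $u'$ at any $u'$-height of at least $3\theta h$.

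Restart at the $u$-heights $j\theta^2h$ and at the $u'$-heights $3\theta h+j\theta^2h$, up to height $2h$. The number of restarts does not depend on $h$. By slowness, with probability tending to $1$, every collision-free passage between consecutive first arrivals before time $2h$ takes time at least $\mu\theta^2h$. Assume this event and the hypothesis of the lemma. All times below lie in $[0,\sigma(h)]$.

Put $M(t)=\max_{s\le t}u^\top y(s)$. Then
$$\mu(M(t)-M(s))\le t-s+O(\theta^2h)\qquad(s\le t).$$
Applying this on $[0,t]$ and on $[t,\sigma(h)]$ gives $M(t)=t/\mu+O(\theta^2h)$. In particular, $M$ is constant only on intervals of length $O(\theta^2h)$. Hence
$$u^\top y(t)=t/\mu+O(\theta^2h). \tag{6}$$

Fix $u'$, and let $t_1$ be the first time at $u'$-height $3\theta h$, possibly infinite. If $t\le t_1$, then (6) gives $t=O(\theta h)$, so $\|y(t)\|=O(\theta h)$.

If $t>t_1$, then (6) and $t_1=O(\theta h)$ give $3\theta h\le t_1/\mu+O(\theta^2h)$. The restarts in direction $u'$ then give
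$$u'^\top y(t)\le3\theta h+(t-t_1)/\mu+O(\theta^2h)\le t/\mu+O(\theta^2h).$$
Subtracting $\cos\theta$ times (6) yields $\pm e_i^\top y(t)\le O(\theta h)$.

Thus $\|y(t)-tu/\mu\|=O(\sqrt n\,\theta h)$, with an absolute implied constant. It remains to choose $\theta$ small. ∎

### F. Proof of Lemma 5

We choose, in this order, a small $\eta\le1/40$ with $1/\eta$ an integer, a small $f$, a large integer $N$, and a large $r$. Put
$$h=r/\eta,\qquad H=Nh,\qquad h_1=\eta r/4,$$
and take $\kappa$ from Lemma 4 with $\varepsilon=\eta^2$. We assume $R+2r_k<\eta r/2$, where $r_k$ is the largest old radius. Constants $C$ depend only on $n$, and constants $C_\eta$ only on $n$ and $\eta$. We call the points of the new level *centers*.

Consider a trial for the enlarged cascade. Its frozen points have height at most $4r$. Stop the path at its first collision, at height $H$, or at time $2H$, whichever comes first. Put $T=\sigma(H)$ if the stopped path reaches height $H$, and $T=2H$ otherwise. We will prove, uniformly over trials, that
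$$\mathbb ET\ge(\mu+2a_0f)H . \tag{7}$$
We take $a_0\le1/2$, so we may assume $\mathbb ET\le(\mu+f)H$.

A *slab* is a time interval $[\sigma(jh_1),\sigma((j+1)h_1)]$, and a *block* is a time interval $[\sigma(jh),\sigma((j+1)h)]$. Conditionally on the centers, the unstopped path restarted at any height of at least $4r$ is a trial for the old cascade.

Let $\mathcal G$ be the event that the following hold, between heights $4r$ and $H$, for all slabs and blocks that are collision-free for the old cascade:

- each such slab lasts at least $\mu h_1$;
- each such block lasts at least $\mu h$ and satisfies the implication in Lemma 4.

The numbers of slabs and blocks do not depend on $r$. Hence $\delta:=\Pr(\mathcal G^c)\to0$ uniformly as $r\to\infty$. The stopped path can enter an obstacle of the old cascade only if the new level has removed it. This happens only within $(1+\eta/2)r$ of a center.

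Call a point $c$ *met* if its height exceeds $34r$ and the stopped path comes within $(1+\eta)r$ of it. Let $t_c$ be the first such time, and let $-\varphi_c$ be the latitude of $y(t_c)$ seen from $c$. A center is *isolated* if no other center lies within $30r$. Let $J$ be the number of met centers that are not isolated.

**Step 1: a pathwise inequality.** We claim that, on $\mathcal G$,
$$T-\mu H\ge r\sum_{c\text{ isolated, met}}\big(g_\mu(\varphi_c)-C\eta\big)-Cr(1+J). \tag{8}$$
There are at most $1+2H/(27r)$ isolated met centers, and $g_\mu\le1$. So (8) holds if $T=2H$. Assume now that $T=\sigma(H)$.

Let $M$ be the running maximum of the height. Let $\widetilde M$ interpolate it linearly between the endpoints of the slabs, so that $|M-\widetilde M|\le h_1$. Put $\Phi(t)=t-\mu\widetilde M(t)$. Then $\Phi(T)=T-\mu H$, and $\Phi$ decreases only on slabs shorter than $\mu h_1$.

On $\mathcal G$, each such slab above height $36r$ is spent entirely within $(1+\eta)r$ of some met center. Charge the slab to that center. The slabs charged to one center span a height of at most $3r$, so they decrease $\Phi$ by at most $2r$. The slabs below height $36r$ decrease it by at most $Cr$.

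Let $c$ be an isolated met center, so that its ball is retained. Let $t'\ge t_c$ be the first time by which the path has both visited a height of at least $u^\top c$ since $t_c$ and completed every slab charged to $c$.

Suppose $t'\le t_c+10r$. Then $y(t')$ is a highest point of $y([t_c,t'])$, and its latitude $\psi$ is nonnegative. It lies either at height $u^\top c$ or within $(1+\eta)r$ of $c$. Therefore
$$t'-t_c\ge r(\varphi_c+\psi),\qquad M(t')-M(t_c)\le r(\sin\varphi_c+\sin\psi)+2\eta r .$$
It follows that $\Phi(t')-\Phi(t_c)\ge r(g_\mu(\varphi_c)-C\eta)$.

Suppose instead that $t'>t_c+10r$. On $[t_c,t_c+10r]$ the path stays below height $u^\top c+(1+\eta)r$, so $\Phi$ gains at least $10r-3\mu r\ge5r$. After subtracting the later losses charged to $c$, at least $3r\ge rg_\mu(\varphi_c)$ remains.

By isolation, these time intervals are disjoint and do not overlap the slabs charged to other centers. At most one of them is cut short by $T$, at a cost of $Cr$. Summation proves (8).

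**Step 2: averaging over the centers.** Inserting a center $c$ does not change the path before it comes within $4r$ of $c$. If there is no other center within $30r$, the path is unchanged up to and including $t_c$.

The $34r$-neighborhood of the stopped path has volume at most $Cr^{n-1}H$. By (2), the expected number of unfrozen centers in it is at most $CfH/r$.

Now consider the points of height greater than $34r$ that are within $4r$ of the path and within $30r$ of a center. By the preceding bound, their expected volume is at most $Cfr^{n-1}H$. A second use of (2) gives $\mathbb EJ\le Cf^2H/r$.

Put $I=\int_{\{c\text{ met}\}}g_\mu(\varphi_c)\,dc$. Apply (2) to the sum in (8), and use the same volume bound to drop the isolation condition. Outside $\mathcal G$, inequality (8) fails by at most $CH$. We obtain
$$\mathbb ET-\mu H\ge fr^{1-n}\,\mathbb EI-C(\eta f+f^2+\delta)H-Cr. \tag{9}$$

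**Step 3: most blocks are straight.** A completed block is *fast* if it lasts at most $(\mu+\kappa)h$. It is *straight* if it is fast, is not the first block, and stays farther than $(1+\eta)r$ from every center. On $\mathcal G$, a straight block lasts at least $\mu h$ and stays within $\eta r$ of a uniform motion in direction $u$.

Let $T_b$ be $T$ minus the total duration of the straight blocks. Let $J'$ be the number of fast blocks that are not straight. Apart from the first block, each of these starts within $3h$ of a center that it approaches. So $J'$ is at most $C$ times one plus the number of met centers, and $\mathbb EJ'\le C(1+fH/r)$.

A completed block of duration $\tau$ that is not fast satisfies $\tau-\mu h\ge\kappa\tau/2$. Summing over the blocks gives, on $\mathcal G$,
$$T_b\le\frac2\kappa\,(T-\mu H+3hJ').$$
This inequality also holds when $T=2H$. Hence
$$\mathbb ET_b\le C_\eta\big((f+\delta)H+r\big). \tag{10}$$
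Every completed block lasts at least $h$, and every straight block lasts at most $2h$. The straight blocks therefore span a total height of at least $H-T_b$.

**Step 4: evaluating $I$.** Work on $\mathcal G$. For a straight block between heights $jh$ and $(j+1)h$, take the cylinder of radius $r$ about its axis, between heights $jh+3r$ and $(j+1)h-3r$.

Each point $c$ of this cylinder is first met during that block. At time $t_c$, the comparison motion on the axis is within $(1+2\eta)r$ of $c$ and has not yet entered the interior of $\mathcal B(c,r)$. Hence $\varphi_c=\varphi+O(\sqrt\eta)$, where $\varphi$ is the depth at which the axis hits $\mathcal B(c,r)$.

Put $\gamma=\omega(\lambda_n-\lambda)W_n>0$. By (1) and Lemma 1, the cylinder contributes at least $(\gamma-C\sqrt\eta)r^{n-1}h$ to $I$. The other points approached during this block have volume at most $C\eta r^{n-1}h$. The points approached outside straight blocks have volume at most $Cr^{n-1}(T_b+r)$. Thus
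$$r^{1-n}I\ge(\gamma-C\sqrt\eta)H-C(T_b+r)\quad\text{on }\mathcal G .$$

In all cases $|I|\le Cr^{n-1}H$. Combining these bounds with (9) and (10) gives
$$\mathbb ET-\mu H\ge fH(\gamma-C\sqrt\eta-C_\eta f)-C_\eta(r+\delta H).$$
Choose $\eta$ and then $f_0$ so that the first parenthesis is at least $\gamma/2$. Given $f\le f_0$, choose $N$ and then $r$ so that the last term is at most $\gamma fH/4$. This proves (7) with $a_0=\min(\gamma/8,1/2)$.

**Step 5: from expectation to high probability.** Restart at the heights $jH$. Let $T_j\in[0,2H]$ be the corresponding values of $T$, with $T_j=2H$ if height $jH$ is never reached.

The variable $T_j$ is determined by the points of height at most $(j+1)H+R+3r$. By (7), its conditional mean given the points of height at most $jH+R+3r$ is at least $(\mu+2a_0f)H$. A path that reaches height $mH$ without collision has $\sigma(mH)\ge\sum_{j<m}T_j$. The Azuma–Hoeffding inequality now shows that the enlarged cascade is $(\mu+a_0f)$-slow. ∎

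### G. Proof of Lemma 6

Put $\Lambda=f^{-1/2}$ and fix a segment of length $\Lambda r$. Let $J$ be the number of new centers within $7r$ of it. This is a Poisson variable with mean at most $Cf\Lambda$.

Suppose $J=1$ and the center projects onto the segment at distance $t\ge10r$ from the nearer endpoint. Insert a vertex at that projection, and move it a distance $4r$ perpendicularly to the segment, away from the center. The resulting polygon stays at least $3r$ from all new centers, and is longer by at most $Cr^2/t$. The expected added length is at most $Cfr\log\Lambda$. In all other cases keep the segment.

Cut the polygon into straight pieces with lengths between $r/4$ and $r/2$. Replace each piece at distance at least $3r$ from all new centers by an almost optimal path for the old cascade, of weighted length at most $r$. This path avoids the new balls. By independence and isotropy, its expected weighted length is at most $\alpha+o(1)$ times the length of the piece as $r\to\infty$.

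Keep the remaining pieces. They have total weighted length at most $CrJ$, and they occur only if $J\ge2$ or a center is near an endpoint. Their expected contribution is at most $Cr(f^2\Lambda^2+f)$.

The expected weighted distance between the endpoints, divided by $\Lambda r$, is therefore at most
$$\alpha+o(1)+C\big(f\Lambda^{-1}\log\Lambda+f^2\Lambda\big).$$
Stationarity and the triangle inequality give the same bound for the limit superior. ∎

### H. Proof of Theorem 2

Fix $1<\lambda<\lambda_n$ and $1<\alpha<2$. Starting from the empty cascade, add levels with the same small $f$, choosing each radius large enough for Lemmas 5 and 6. After at most $\lceil1/(a_0f)\rceil$ levels, the cascade is $\lambda$-slow. Its openness constant has grown by $O(f^{1/2}\log(1/f))$, so it is $\alpha$-open if $f$ is small. Let $\bar r$ be its largest radius.

Take $x_0=0$ and $x_d=Du$. Freeze the empty configuration at heights at most $b$. Among the retained balls, keep those that lie in $\mathcal B(0,3D)$ and do not contain $x_d$. This random world satisfies Assumption 1 almost surely.

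Its obstacles are among the balls of the unfrozen cascade. Bypassing them multiplies length inside them by at most $\pi/2<2$. Hence
$$\mathbb E\,\mathrm{len}^*\le(\alpha+o(1))D.$$

Any deterministic controller defines a trial. For large $D$, its path avoids all retained balls until time $\min(2D,\sigma(D-b))$. By slowness, $\mathrm{len}\ge\lambda(D-b)$ with probability $1-o(1)$, uniformly over controllers.

Averaging over the draws of a randomized controller gives $\mathbb E\,\mathrm{len}\ge(\lambda-o(1))D$, where the expectation includes the world. Some fixed world therefore has ratio at least $\lambda/\alpha-o(1)$. Taking $\lambda$ close to $\lambda_n$ and $\alpha$ close to $1$ proves the lower bound. The remaining statements follow from Theorem 1 and Lemma 1. ∎

### I. Proof of Proposition 1

Measure height from $x_0$ toward $x_d$, and put $z_j=2j(\bar r+R)$. For each $j$ with $z_{j+1}<D$, wait until the robot first reaches height $z_j$. Place a ball of radius $\bar r$ with its center at distance $\bar r+2R$ directly above the robot.

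This ball has not been in range, so by causality the earlier path is unchanged. The balls are disjoint. The robot needs length at least $\pi\bar r/2$ to reach the height of the center, and at least $\bar r$ more to reach $z_{j+1}$. Thus
$$\mathrm{len}\ge\frac{\pi+2}{4}\cdot\frac{\bar r}{\bar r+R}\,D-O(\bar r).$$

There are at most $D/(2\bar r)$ balls. The middle segment of the baseline guide hits each with probability at most $(\bar r/D)^{(n-1)/2}$. Hence $\mathrm{len}^*\le D+o(D)$. ∎
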